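\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{\sc Definition}[section]
\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{lema}{\sc Lemma}[section]
\newtheorem{obs}{\sc Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Ra}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fJ}{\mathfrak{J}}

\begin{document}

\begin{center}
{\large\bf Controllability of the Lazer--McKenna suspension bridge model with impulses, delays, and non-local conditions: proofs without Gramians or fixed points}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\noindent
{\bf Abstract.} We give short proofs of the two controllability theorems of Zouhair and Leiva for a suspension bridge with impulses, delays, non-local conditions, and a control acting on the whole span. First, a cut-off formula gives approximate controllability when solutions exist, are unique and non-anticipating, and the nonlinearity is bounded in terms of the delayed state. Next, for Lipschitz nonlinear terms independent of the control, we obtain exact controllability by building the trajectory and then reading off the control. Smallness of the Lipschitz constants is needed only for uniqueness, and in a weaker form than before.\\[3pt]
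{\bf Keywords.} Suspension bridges, controllability, impulses, delays, non-local conditions, method of steps.\\[3pt]
{\bf AMS (MOS) subject classification:} Primary 34K35; Secondary 93B05.}

\section{Introduction}

Impulsive equations describe motions interrupted by jumps, such as those of a structure struck by gusts of wind. When delays and non-local conditions are also present, controllability is often proved by inverting the Gramian of the linear part and then solving a fixed point problem. For the bridge considered here, both operations can be avoided.

Lazer and McKenna \cite{LM} modeled the deck of a suspension bridge by the hinged beam equation
\[
w''+cw'+dw_{xxxx}+kw^{+}=p(t,x),\qquad 0<x<1,
\]
with $c,d,k>0$, $w^+=\max\{w,0\}$, and a bounded continuous load $p$. Leiva \cite{L05} studied its exact controllability by a distributed force $u$. Zouhair and Leiva \cite{ZL} then considered the system
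\begin{equation}\label{pde}
\left\{\begin{array}{ll}
w''+cw'+dw_{xxxx}+kw^{+}=p+u+f(t,w_t,w'_t,u), & t\in(0,T],\ t\ne t_j,\\[1mm]
w(s)+h_1(w(\tau_1+s),\dots,w(\tau_q+s))=\rho_1(s), & s\in[-r,0],\\[1mm]
w'(s)+h_2(w'(\tau_1+s),\dots,w'(\tau_q+s))=\rho_2(s), & s\in[-r,0],\\[1mm]
w'(t_j^+)=w'(t_j^-)+I_j(t_j,w(t_j),w'(t_j),u(t_j)), & j=1,\dots,m,\\[1mm]
w=w_{xx}=0, & x\in\{0,1\},
\end{array}\right.
\end{equation}
where $0<t_1<\dots<t_m<T$, $0<\tau_1<\dots<\tau_q<r<T$, and $w_t(s)=w(t+s)$ for $s\in[-r,0]$. They proved approximate controllability under well-posedness and a growth condition, and exact controllability for small Lipschitz terms independent of $u$. Both proofs rest on the invertibility of the Gramian, imported from \cite{L05}. The second also uses Banach's fixed point theorem.

We prove these results as Theorems \ref{approx} and \ref{exact}. The Gramian is replaced by an explicit control, verified by one differentiation. The fixed point is replaced by the following observation. Steer the state through zero at every $t_j$ and every $\tau_i$. Then the jumps and the initial state are known in advance, the history is found by working backwards, and the remaining nonlinearity can be subtracted from the control. No controllability or existence theorem for \eqref{pde} or any result of \cite{L05,ZL} is quoted in the proofs.

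The individual devices have precedents. Cutting off a free solution in time is folklore, and the method of steps is classical for delay equations. Absorbing a nonlinearity into the control is the computed torque idea of mechanics. Related results are those of Naito \cite{N} under a range condition, and of Liu \cite{Liu} for semilinear waves controlled on the whole domain. Steering on each interval between impulses appears, together with a contraction argument, in \cite{KSAD}. The idea of acting on a short final interval, used in Section \ref{secapprox}, comes from Bashirov and Ghahramanlou \cite{BG} and was applied to delayed beams in \cite{CGL,ZL}. In that section our contribution is only to make the control explicit and shorten the comparison.

We work in $\X=L^2(0,1)$ with the positive self-adjoint operator
\[
A\phi=\phi_{xxxx},\qquad D(A)=\{\phi\in H^4(0,1):\ \phi=\phi_{xx}=0\text{ at }x=0,1\}.
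\]
The state space is $Z=D(A^{1/2})\times\X$, with $\|(w,y)\|^2=\|A^{1/2}w\|^2+\|y\|^2$. We write $\PC$ and $\PC_r$ for the spaces of left-continuous $Z$-valued functions on $[-r,T]$ and $[-r,0]$, respectively, that have right limits and finitely many jumps. Both carry the supremum norm.

\section{Preliminaries and abstract formulation of the problem}

For $z=(w,w')$, system \eqref{pde} reads
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
z'=\fA z+\fB\,[\,u+F(t,z_t,u)\,], & t\neq t_j,\\[1mm]
z(s)+\fG[z](s)=\rho(s), & s\in[-r,0],\\[1mm]
z(t_j^+)=z(t_j^-)+\fJ_j(t_j,z(t_j),u(t_j)), & j=1,\dots,m,
\end{array}\right.
\end{equation}
where $\rho\in\PC_r$ and
\[
\fA=\begin{bmatrix}0&I\\-dA&-cI\end{bmatrix},\qquad
D(\fA)=D(A)\times D(A^{1/2}),\qquad
\fB=\begin{bmatrix}0\\I\end{bmatrix}.
\]
The map $F:[0,T]\times\PC_r\times\X\to\X$ represents $p-kw^++f$. The nonlinearity called $\mathfrak F$ in \cite{ZL} is thus $\fB F$, and $\|\mathfrak F\|=\|F\|$. Further, $\fJ_j=\fB I_j$ and $\fG[z]=\fG(z_{\tau_1},\dots,z_{\tau_q})$, where $\fG:\PC_r^q\to\PC_r$ is given by $(h_1,h_2)$.

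For $c=0$, the operator $\fA$ is skew-adjoint in the equivalent norm $(d\|A^{1/2}w\|^2+\|y\|^2)^{1/2}$, and the damping is a bounded perturbation. By Stone's theorem and the bounded perturbation theorem \cite{P}, $\fA$ generates a strongly continuous group $\{\Sg(t)\}_{t\in\Ra}$ on $Z$. Put
\[
M=\sup_{0\le t\le T}\|\Sg(t)\|\ge1 .
\]

A \emph{control} is a square-integrable function $u:[0,T]\to\X$. A \emph{mild solution} is a function $z\in\PC$ such that $z=\rho-\fG[z]$ on $[-r,0]$ and, for $0\le t\le T$,
\begin{equation}\label{mild}
\begin{aligned}
z(t)={}&\Sg(t)z(0)+\int_0^t\Sg(t-s)\fB\,[u(s)+F(s,z_s,u(s))]\,ds\\
&+\sum_{t_j<t}\Sg(t-t_j)\fJ_j(t_j,z(t_j),u(t_j)).
\end{aligned}
\end{equation}
As is implicit in \cite{ZL}, we take $s\mapsto F(s,z_s,u(s))$ to be integrable for every $z\in\PC$ and every control $u$, so that \eqref{mild} makes sense. Left continuity is the convention matching \eqref{mild}. For right-continuous paths, sum over $t_j\le t$ and reverse the half-open intervals below; the proofs are otherwise the same.

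\begin{defi}
System \eqref{sys} is \emph{exactly controllable} on $[0,T]$ if, for all $\rho\in\PC_r$ and $z^*\in Z$, some control has a unique mild solution $z$, and $z(T)=z^*$. It is \emph{approximately controllable} if, for every $\epsilon>0$, the same holds with $\|z(T)-z^*\|\le\epsilon$.
\end{defi}

The next lemma is all the linear control theory we need.

\begin{lema}\label{cut}
For $a<b$ and $\zeta\in Z$, there is $v\in C([a,b];\X)$ such that
\begin{equation}\label{steer}
\int_a^b\Sg(b-s)\fB v(s)\,ds=\zeta .
\end{equation}
\end{lema}

\begin{proof}
Let $\chi$ be a smooth real function equal to $0$ near $a$ and to $1$ near $b$. Set
\[
(w(t),y(t))=\Sg(t-b)\zeta,\qquad v=(\chi''+c\chi')w+2\chi'y .
\]
Both sides of \eqref{steer} are continuous in $\zeta$, so we may assume $\zeta\in D(\fA)$. Then $w'=y$ and $y'=-dAw-cy$. The function $\eta=(\chi w,\ \chi'w+\chi y)$ is $C^1$ in $Z$, takes values in $D(\fA)$, and satisfies
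\[
\eta'=\fA\eta+\fB v,\qquad \eta(a)=0,\qquad \eta(b)=\zeta .
\]
Variation of constants gives \eqref{steer}.
\end{proof}

\section{Approximate controllability}\label{secapprox}

In this section, as in \cite[Section 3]{ZL}, well-posedness is a hypothesis:
\begin{itemize}
\item[$(\mathcal W)$] For each $\rho$ and $u$ there is exactly one mild solution. It is non-anticipating: for $\max\{t_m,\tau_q\}<b<T$, its restriction to $[-r,b]$ depends only on $\rho$ and $u|_{[0,b]}$.
\end{itemize}
The second sentence is not displayed in \cite{ZL}, but the proof there uses it to obtain its identity (16). It follows from uniqueness on the intervals $[-r,b]$. It also follows from the first sentence whenever solutions on $[-r,b]$ can be continued to $T$ with any control.

\begin{teo}\label{approx}
Assume $(\mathcal W)$. Suppose that, for some $\alpha,\beta\ge0$ and $H\in C(\Ra_+,\Ra_+)$,
\begin{equation}\label{growth}
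\|F(t,\phi,u)\|\le\alpha H(\|\phi(-r)\|)+\beta\quad\text{on }[0,T]\times\PC_r\times\X .
\end{equation}
Then \eqref{sys} is approximately controllable on $[0,T]$.
\end{teo}

\begin{proof}
Let $z$ be the solution with zero control, and let $K=\alpha\max_{[0,\|z\|]}H+\beta$. Fix $0<\delta<\min\{r,T-t_m,T-\tau_q\}$. Let $u$ vanish on $[0,T-\delta]$ and equal, on $(T-\delta,T]$, the function of Lemma \ref{cut} for $\zeta=z^*-z(T)$. Its solution $\bar z$ agrees with $z$ on $[-r,T-\delta]$. Subtracting the two formulas \eqref{mild} gives
\[
\bar z(T)-z^*=\int_{T-\delta}^T\Sg(T-s)\fB\,[F(s,\bar z_s,u(s))-F(s,z_s,0)]\,ds .
\]
Here $\bar z(s-r)=z(s-r)$, because $\delta<r$. By \eqref{growth}, both values of $F$ have norm at most $K$. Hence $\|\bar z(T)-z^*\|\le2MK\delta$, which tends to zero with $\delta$.
\end{proof}

\section{Exact controllability}

We now drop $(\mathcal W)$ and \eqref{growth}. Following \cite[Section 4]{ZL}, we suppose that $F$ and $\fJ_j$ do not depend on $u$, and that
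\begin{equation}\tag{$\mathcal H$}
\begin{aligned}
\|F(t,\phi)-F(t,\psi)\|&\le l\,\|\phi-\psi\|, &&\phi,\psi\in\PC_r,\\
\|\fG(\phi)(s)-\fG(\psi)(s)\|&\le L\sum_{i=1}^q\|\phi_i(s)-\psi_i(s)\|, &&\phi,\psi\in\PC_r^q,\\
\|\fJ_j(t,\xi)-\fJ_j(t,\zeta)\|&\le d_j\|\xi-\zeta\|, &&\xi,\zeta\in Z .
\end{aligned}
\end{equation}
Put $\mathcal C=M(Lq+Tl+d_1+\dots+d_m)$. The additional hypothesis of \cite[Theorem 4.1]{ZL} is
\[
\mathcal C\,\bigl(1+MT\|\fB\|\,\|\Gamma\|\bigr)<1,
\]
where $\Gamma$ is the steering operator built from the inverse Gramian. It implies $\mathcal C<1$, so the following statement contains that theorem.

\begin{teo}\label{exact}
Let $F$ and $\fJ_j$ be independent of $u$, and assume $(\mathcal H)$. For all $\rho\in\PC_r$ and $z^*\in Z$, there are a bounded control $u$ and a corresponding mild solution $z$ with $z(T)=z^*$. If $\mathcal C<1$, this is the only mild solution for $u$, and \eqref{sys} is exactly controllable on $[0,T]$.
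\end{teo}

\begin{proof}
\emph{The trajectory.} Freeze the nonlinear terms at the zero state. That is, put $z^0=\rho(0)-\fG[0](0)$ and, for $0<t\le T$,
\begin{equation}\label{frozen}
z(t)=\Sg(t)z^0+\int_0^t\Sg(t-s)\fB\,[v(s)+F(s,0)]\,ds+\sum_{t_j<t}\Sg(t-t_j)\fJ_j(t_j,0).
\end{equation}
The points $t_j$ and $\tau_i$ divide $(0,T]$ into finitely many intervals $(a,b]$. Once $v$ is chosen up to time $a$, the value $z(b)$ is a known vector plus $\int_a^b\Sg(b-s)\fB v(s)\,ds$, so Lemma \ref{cut} lets us prescribe it. Going from left to right, we obtain a bounded $v$ for which
\[
z(t_j)=0\ \text{ for all }j,\qquad z(\tau_i)=0\ \text{ for all }i,\qquad z(T)=z^* .
\]

\emph{The history.} By $(\mathcal H)$, the value $\fG[z](s)$ depends only on $z(s+\tau_1),\dots,z(s+\tau_q)$, all taken at least $\tau_1$ later than $s$. Therefore
\[
z(s)=\rho(s)-\fG[z](s)
\]
defines $z$ successively on $(-\tau_1,0]$, $(-2\tau_1,-\tau_1]$, and so on, until $[-r,0]$ is covered. At each step the values not yet defined are irrelevant and may be taken to be zero. Each new piece is thus the restriction of an element of $\PC_r$, and $z\in\PC$. Since every $z(\tau_i)$ vanishes, $z(0)=z^0$.

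\emph{The control.} Define
\[
u(t)=v(t)+F(t,0)-F(t,z_t).
\]
This function is measurable, and $\|u(t)\|\le\|v(t)\|+l\|z\|$. Since $z(0)=z^0$ and $z(t_j)=0$, formula \eqref{frozen} is precisely \eqref{mild} for this control. So $z$ is a mild solution reaching $z^*$.

\emph{Uniqueness.} Let $\bar z$ be another mild solution for $u$, and let $D=\|z-\bar z\|$. By $(\mathcal H)$, the difference is at most $LqD\le\mathcal CD$ on $[-r,0]$. By \eqref{mild}, it is then at most $\mathcal CD$ on $[0,T]$. If $\mathcal C<1$, this forces $D=0$.
\end{proof}

This completes the proofs of both theorems of \cite{ZL}. As a supplement, we show that the control can still be read off the trajectory when it enters $F$ pointwise and continuously. In that case the conclusion of Theorem \ref{approx} holds with $\epsilon=0$, and non-anticipation need not be assumed.

\begin{teo}\label{extra}
Suppose that \eqref{sys} has exactly one mild solution for each $\rho$ and $u$, and that
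\[
F(t,\phi,u)(x)=g(t,x,\phi,u(x)),
\]
where $g$ is continuous in its last variable and $(t,x)\mapsto g(t,x,z_t,\xi)$ is measurable for all $z\in\PC$ and $\xi\in\Ra$. Suppose also that $F$ is bounded on $[0,T]\times\{\|\phi\|\le R\}\times\X$ for every $R$, as it is under \eqref{growth}. Then \eqref{sys} is exactly controllable on $[0,T]$.
\end{teo}

\begin{proof}
Fix $b$ with $\max\{t_m,\tau_q\}<b<T$. On $[-r,b]$, let $z$ be the solution with zero control. On $[b,T]$, continue it as the mild solution of $z'=\fA z+\fB v$, with $v$ chosen by Lemma \ref{cut} so that $z(T)=z^*$. It suffices to find a square-integrable $u$ with
\begin{equation}\label{scalar}
u(t,x)+g(t,x,z_t,u(t,x))=v(t,x)\quad\text{a.e. in }(b,T)\times(0,1).
\end{equation}
Indeed, $z$ is then the mild solution for $u$ extended by zero to $[0,b]$.

Let $K$ bound $\|F(t,z_t,\cdot)\|$ for all $t$, and put $G(t,x)=\sup_{\xi\in\mathbb Q}|g(t,x,z_t,\xi)|$. For fixed $t$, the maximum over finitely many $\xi$ equals $|F(t,z_t,\sigma)(x)|$ for a simple function $\sigma$. Monotone convergence gives $\|G(t,\cdot)\|\le K$. Wherever $G$ is finite, set
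\[
u(t,x)=\inf\{\xi\in\mathbb Q:\ \xi+g(t,x,z_t,\xi)>v(t,x)\}.
\]
This function is measurable and $|u-v|\le G$, so it is square-integrable. Continuity in $\xi$ gives \eqref{scalar}.
\end{proof}

\begin{obs}
Condition \eqref{growth} fails when $f=0$, since the cable force $kw^+$ is not bounded in terms of $w(t-r)$. The boundedness condition of Theorem \ref{extra} does allow this force.
\end{obs}

\section{Conclusions and remarks}

The two theorems of \cite{ZL} follow from one cut-off identity. For exact controllability under $(\mathcal H)$, the target can be reached whatever the size of the Lipschitz constants. The inequality $\mathcal C<1$ only excludes a second solution with the same control.

The method uses two features of \eqref{pde}: the control acts on the whole span, and $F$ enters the same equation as the control. It does not address boundary controls or controls supported on part of the deck, and the controls it produces need not have minimal norm.

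\end{document}
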